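# Three binary responses identify subject-level zero inflation in probit models with arbitrary correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered binary data contain structural zeros when some subjects cannot give a positive response to any item. Fulton, Liu, Haynie and Albert (2015) described such data by a zero-inflated probit mixed model, and established identifiability using a continuous covariate excluded from the random effects design. We prove that three responses per subject identify the model with no covariates. The result is global, holds at every parameter value, and allows arbitrary item prevalences and any positive definite latent correlation matrix. Two responses never suffice for this unrestricted model. Thus, with three or more responses, a zero-inflated probit mixed model is identifiable exactly when the ordinary mixed model is. For clusters of size $J\le2$, we show that $4-J$ values of a relevant covariate can replace the continuous covariate, and that this number is sharp. The proofs use an explicit estimating function built from the inverse correlation matrix, which also yields a variance bound and a test for zero inflation.

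## 1. Introduction

Health surveys often put a series of yes/no questions to a sample in which only some people are at risk. The others answer "no" throughout, and their records look like those of at-risk subjects with nothing to report. Strong correlation among the items also produces many all-zero records. Before interpreting an estimated at-risk proportion, one needs to know whether the data can separate these two explanations.

Fulton et al. (2015) met this problem in a study of adolescent dating violence and proposed a mixture of an all-zero class and a probit generalized linear mixed model (GLMM). Following Diop, Diop and Dupuy (2011), they proved identifiability by differentiating the mean in a continuous covariate. That covariate must have a nonzero coefficient and be absent from the random effects design, and the at-risk probability is constant. For categorical covariates they appealed to a condition of Follmann and Lambert (1991) requiring seven distinct covariate values. Related models appear in Kwagyan and Apprey (2015) and Wall, Park and Moustaki (2015).

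Later results for a single binary response also rely on covariates. Xia and Gustafson (2018) studied logistic regression with a constant inflation probability. Tomo, Eguchi and Yoneoka (2026) let both components depend on shared covariates, at least one of them continuous, and obtained identifiability up to exchange of the two coefficient vectors.

Without covariates, the problem is that of recovering the missing cell in a capture–recapture table. This is possible for log-linear models with no highest-order interaction [Fienberg (1972)], for certain binomial mixtures [Holzmann, Munk and Zucchini (2006)], and for latent class models with at least twice as many lists as classes [Aleshin-Guendel (2020)]. It is impossible under unrestricted heterogeneity [Link (2003)]. We know of no corresponding result for the multivariate probit model.

Our main result is that seven orthant probabilities of a nonsingular trivariate normal distribution, given only up to a common factor, determine its standardized means and correlations. Three items therefore identify the at-risk probability separately at each covariate value. No exclusion restriction, regression form or factor structure is needed.

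Section 2 describes the model and constructs the estimating function. Section 3 proves the identifiability results and gives a test for zero inflation. Section 4 considers the design of the dating violence study, and Section 5 is a discussion.

## 2. Method

Let $Y=(Y_1,\ldots,Y_J)'$ be the responses of one subject. Let $Z$ indicate that the subject is at risk, with $p=\Pr(Z=1)\in(0,1]$. If $Z=0$, then $Y=0$. If $Z=1$, then $Y_j=I(U_j>0)$, where $U\sim N(\mu,R)$ and $R=(\rho_{jk})$ is a positive definite correlation matrix. The parameter $\theta=(\mu,R)$ ranges over an open convex set $\Theta_J\subset\mathbb R^{J(J+1)/2}$.

We treat functions on $\{0,1\}^J$ as tables, with $\langle f,g\rangle=\sum_y f(y)g(y)$. Write $e_0(y)=I(y=0)$ and $\chi(y)=\prod_j(2y_j-1)$. If $Q_\theta$ is the distribution of $Y$ given $Z=1$, the observed distribution is

$$
P_{p,\theta}=(1-p)e_0+pQ_\theta. \tag{2.1}
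$$

Every cell of $Q_\theta$ is positive and smooth in $\theta$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\phi_J(\cdot\,;R)$ for the $N(0,R)$ density. Vector inequalities are componentwise.

### 2.1. Mixed models

With covariates $x$, the parameters in (2.1) become functions of $x$. Identifiability then refers to the conditional distributions of $Y$ over the set of covariate values. In the probit GLMM, the responses of an at-risk subject are independent given $b\sim N(0,\Delta)$, and

$$
\Pr(Y_j=1\mid x,b,Z=1)=\Phi(X_j'\gamma+D_j'b). \tag{2.2}
$$

Here $X_j$ and $D_j$ are the fixed and random effects design vectors, and $\Delta$ may be singular. This is the special case of (2.1) with

$$
\mu_j=\frac{X_j'\gamma}{s_j},\qquad 
\rho_{jk}=\frac{D_j'\Delta D_k}{s_js_k}\quad(j\ne k),\qquad 
s_j^2=1+D_j'\Delta D_j .
$$

The matrix $R$ is positive definite because it is the standardization of $I+D\Delta D'$, where $D$ has rows $D_j'$.

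### 2.2. Pairwise margins

We first recall the tetrachoric correlation [Pearson (1900)].

**Lemma 1.** *For $J=2$, every positive probability table equals $Q_\theta$ for a unique $\theta\in\Theta_2$, which depends smoothly on the table. Moreover, $\partial Q_\theta/\partial\rho_{12}=\phi_2(\mu;R)\chi$.*

*Proof.* The margins $m_j=\Phi(\mu_j)$ determine $\mu$. The identity of Plackett (1954) states that $\partial Q_\theta(1,1)/\partial\rho_{12}=\phi_2(\mu;R)>0$. Since the margins do not depend on $\rho_{12}$, the formula for the other cells follows. As $\rho_{12}$ runs from $-1$ to $1$, the cell $Q_\theta(1,1)$ increases from $\max(0,m_1+m_2-1)$ to $\min(m_1,m_2)$. A table is positive exactly when its $(1,1)$ cell lies strictly between these limits. Smoothness follows from the implicit function theorem. ∎

Let $\mathcal T$ be the convex set of all positive tables on $\{0,1\}^J$, and let $|t|$ be the sum of the cells of $t$. Applying Lemma 1 to each two-way margin of $t/|t|$ defines a smooth map $\theta(t)=(\mu(t),R(t))$ on $\mathcal T$, with

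$$
\theta(cQ_\theta)=\theta\qquad(c>0). \tag{2.3}
$$

The off-diagonal entries of $R(t)$ lie in $(-1,1)$. For $J\ge3$, however, $R(t)$ need not be positive semidefinite.

### 2.3. An estimating function

For $U\sim N(\mu,R)$, put $W=R^{-1}U\sim N(R^{-1}\mu,R^{-1})$ and define

$$
h_\theta(y)=E\prod_{j=1}^J\{y_j-I(W_j>0)\}
=\chi(y)\Pr\{I(W_j>0)=1-y_j\text{ for all }j\}. \tag{2.4}
$$

No cell of $h_\theta$ is zero, and

$$
\langle h_\theta,\chi\rangle=1,\qquad h_\theta(0)=(-1)^J\Pr(W>0). \tag{2.5}
$$

The next lemma uses a cancellation between a cone and its dual. The underlying sign identity is familiar from Langlands' combinatorial lemma and the angle-sum relations of McMullen (1975). Similar products of sign differences occur in the theory of generalized error functions [Alexandrov et al. (2016); Nazaroglu (2016)]. We prove the form we need directly.

**Lemma 2.** *Let $Y_j=I(U_j>0)$. Then $E\{h_\theta(Y)q(U)\}=0$ for every polynomial $q$ of degree less than $J$. In particular,*

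$$
\langle h_\theta,Q_\theta\rangle=0,\qquad
\Big\langle h_\theta,\frac{\partial Q_\theta}{\partial\mu_j}\Big\rangle=0\ \ (J\ge2),\qquad
\Big\langle h_\theta,\frac{\partial Q_\theta}{\partial\rho_{jk}}\Big\rangle=0\ \ (J\ge3). \tag{2.6}
$$

*Proof.* Fix $\theta$ and let $H(\delta)=\langle h_\theta,Q_{(\mu+\delta,R)}\rangle$. Expanding the product in (2.4) over subsets $S\subseteq\{1,\ldots,J\}$ gives

$$
H(\delta)=\sum_S(-1)^{J-|S|}\Pr(U_S+\delta_S>0)\Pr(W_{S^c}>0).
$$

Since $\operatorname{cov}(U,W)$ is the identity matrix, $U_S$ and $W_{S^c}$ are independent for every $S$. Each product of probabilities is therefore a joint probability, and

$$
H(\delta)=E\prod_{j=1}^J\{I(U_j+\delta_j>0)-I(W_j>0)\}.
$$

If this product is nonzero, then $(U_j+\delta_j)W_j\le0$ for every $j$. Write $\|u\|^2=u'R^{-1}u$. Summing over $j$ gives

$$
\|U\|^2\le-\delta'R^{-1}U\le\|\delta\|\,\|U\|.
$$

As $U$ has a bounded density on $\mathbb R^J$,

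$$
|H(\delta)|\le\Pr(\|U\|\le\|\delta\|)=O(\|\delta\|^J).
$$

The function $H$ is smooth, so all its derivatives of order less than $J$ vanish at zero.

Differentiating the normal density under the integral sign gives $\partial^\alpha H(0)=E\{h_\theta(Y)q_\alpha(U)\}$. Here $q_\alpha(u)$ equals the monomial $\{R^{-1}(u-\mu)\}^\alpha$ plus terms of lower degree. The $q_\alpha$ with $|\alpha|<J$ thus span the polynomials of degree less than $J$, which proves the first claim.

Finally, the scores of the normal density have degree one for $\mu_j$ and degree two for $\rho_{jk}$. This gives (2.6). ∎

## 3. Identifiability and testing

We will twice use the following *crossing principle*: if a continuous function on an interval has a strictly negative derivative at each of its zeros, then it has at most one zero. Indeed, it is negative just to the right of any zero. If there were a later zero, there would be a first one, and the derivative there would be nonnegative.

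### 3.1. Three or more responses

**Theorem 1.** *Let $J\ge3$, $c,c^*>0$ and $\theta,\theta^*\in\Theta_J$. If*

$$
cQ_\theta(y)=c^*Q_{\theta^*}(y)\qquad\text{for all }y\ne0, \tag{3.1}
$$

*then $c=c^*$ and $\theta=\theta^*$. In particular, model (2.1) is globally identifiable on $(0,1]\times\Theta_J$. For $J\le2$, it is not locally identifiable at any parameter value.*

*Proof.* It suffices to prove $c=c^*$ when $J=3$. For larger $J$, summing (3.1) over $y_4,\ldots,y_J$ gives the same hypothesis for the first three items. Once $c=c^*$, the probability tables $Q_\theta$ and $Q_{\theta^*}$ agree outside one cell and hence everywhere. Then (2.3) gives $\theta=\theta^*$.

Let $J=3$ and

$$
\mathcal G=\{cQ_\theta:c>0,\ \theta\in\Theta_3\}\subset\mathcal T.
$$

This set is connected, being a continuous image of a convex set. We must show that a line along which only the zero cell varies meets $\mathcal G$ at most once.

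*Step 1: an equation for $\mathcal G$.* Put $d(t)=\det R(t)$. The principal minors of $R(t)$ of orders one and two are positive. Hence $R(t)$ is positive definite when $d(t)>0$ and positive semidefinite when $d(t)=0$.

On $\{t\in\mathcal T:d(t)\ge0\}$, define $Q_{\theta(t)}$ using a possibly singular normal vector. This table is continuous in $t$. To see this, write $U=\mu(t)+R(t)^{1/2}G$ with $G$ standard normal, note that $\Pr(U_j=0)=0$, and apply dominated convergence.

The tables $t$ and $|t|Q_{\theta(t)}$ have the same two-way margins. Their difference therefore changes sign whenever one coordinate of $y$ is flipped, so it is a multiple of $\chi$:

$$
t=|t|Q_{\theta(t)}+F(t)\chi. \tag{3.2}
$$

The function $F$ is continuous on $\{d\ge0\}$ and smooth on $\{d>0\}$. By (2.3),

$$
\mathcal G=\{t\in\mathcal T:d(t)>0,\ F(t)=0\}.
$$

*Step 2: monotonicity in the zero cell.* At a point with $d(t)>0$, differentiate (3.2) in the direction $e_0$ and take the inner product with $h_{\theta(t)}$. By (2.6), the derivative of $|t|Q_{\theta(t)}$ contributes nothing. By (2.5),

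$$
\frac{\partial F(t)}{\partial t(0)}=h_{\theta(t)}(0)<0. \tag{3.3}
$$

This does not yet prove uniqueness, because the line might leave $\{d>0\}$ and return. The remaining steps deal with that possibility.

*Step 3: $F(t)\ne0$ when $d(t)=0$.* In this case $U\sim N(\mu(t),R(t))$ satisfies $v'U=a$ almost surely for some $v\ne0$ and constant $a$. Changing signs if necessary, assume $a\le0$. Choose an open orthant in which $u_j$ has the sign of $v_j$ whenever $v_j\ne0$. On this orthant $v'u>0$, so its probability is zero. Thus $Q_{\theta(t)}$ has an empty cell. Since $t$ is positive, (3.2) forces $F(t)\ne0$.

*Step 4: an equation defined on all of $\mathcal T$.* We use the standard topological device of lifting a circle-valued map. With $\mathrm i^2=-1$, define

$$
\Psi(t)=
\begin{cases}
\dfrac{d(t)+\mathrm iF(t)}{d(t)-\mathrm iF(t)},&d(t)\ge0,\\[2mm]
-1,&d(t)\le0.
\end{cases}
$$

By Step 3, the denominator never vanishes and the two definitions agree when $d(t)=0$. Both pieces are closed in $\mathcal T$, so $\Psi$ is a continuous map into the unit circle. Moreover, $\Psi(t)=1$ exactly when $t\in\mathcal G$.

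Because $\mathcal T$ is open and convex, there is a continuous $A:\mathcal T\to\mathbb R$ with $\Psi=e^{\mathrm iA}$. On the connected set $\mathcal G$, the function $A$ takes values in $2\pi\mathbb Z$ and is therefore constant. Subtracting this constant, we obtain

$$
\mathcal G=\{t\in\mathcal T:A(t)=0\}.
$$

*Step 5: uniqueness.* On $\{d>0\}$, the function $A-2\arctan(F/d)$ is continuous with values in $2\pi\mathbb Z$. It vanishes on $\mathcal G$, and hence in a neighborhood of $\mathcal G$. By (3.3), at every $t\in\mathcal G$,

$$
\frac{\partial A(t)}{\partial t(0)}=\frac{2h_{\theta(t)}(0)}{d(t)}<0.
$$

Fix the seven cells in (3.1) and let $t(0)$ range over $(0,\infty)$. By the crossing principle, $A$ vanishes at most once. Thus $cQ_\theta=c^*Q_{\theta^*}$ in all eight cells, and summing gives $c=c^*$.

Finally, let $J\le2$. For every $c<p$ close enough to $p$, the table $P_{p,\theta}+(c-1)e_0$ is positive and has total $c$. It equals $cQ_{\theta_c}$ for some $\theta_c$, by Lemma 1 when $J=2$ and directly when $J=1$. Then $P_{c,\theta_c}=P_{p,\theta}$, and $\theta_c\to\theta$ as $c\to p$. ∎

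**Corollary 1.** *Let $J\ge3$.*

*(a) Arbitrary functions $p(x)\in(0,1]$ and $\theta(x)\in\Theta_J$ are identified at every covariate value.*

*(b) The zero-inflated version of (2.2) is identifiable if and only if the ordinary GLMM with the same design is identifiable.*

*(c) With a random intercept only, this holds if and only if the vectors $X_j$, over all items and covariate values, span the space of regression coefficients.*

*Proof.* Part (a) is Theorem 1 at each $x$. Two parameter values are therefore observationally equivalent exactly when they give the same $p(x)$ and $Q_{\theta(x)}$ for all $x$, which proves (b). In (c), the correlation $\sigma_b^2/(1+\sigma_b^2)$ determines the random intercept variance $\sigma_b^2$. The means then determine exactly the values $X_j'\gamma$. ∎

When $p$ is constant and cluster sizes vary, one covariate value with $J\ge3$ is enough to determine $p$.

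### 3.2. One or two responses

Smaller clusters require covariates, but only a few values are needed. In this subsection $p$ is constant. Once $p$ is identified, (2.1) determines $Q_{\theta(x)}$ for all $x$, and the problem reduces to that for the ordinary model.

**Theorem 2.**

*(a) Let $J=2$, and suppose the model requires the same latent correlation at two covariate values. If the true latent means there satisfy $\mu\le\tilde\mu$ and $\mu\ne\tilde\mu$, then $p$ is identified.*

*(b) Assume only that $E(Y_j\mid x)=p\Phi(X_j'\beta)$. Then $p$ is identified if the design contains three collinear vectors with distinct values of $X'\beta$. It is also identified if the design contains vectors $X,X+u,X+v,X+u+v$ with $u'\beta\ne0$ and $v'\beta\ne0$.*

Part (b) is an elementary probit counterpart of the logistic results cited in Section 1. We include it to cover the generalized estimating equation (GEE) model of Fulton et al. (2015).

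*Proof.* (a) Let $P$ and $\tilde P$ be the two observed distributions. For $c>\max\{1-P(0),1-\tilde P(0)\}$, Lemma 1 gives unique smooth curves $\theta_c$ and $\tilde\theta_c$ with

$$
P+(c-1)e_0=cQ_{\theta_c},\qquad 
\tilde P+(c-1)e_0=cQ_{\tilde\theta_c}.
$$

Any admissible value of $p$ lies in this interval and is a zero of $\rho_c-\tilde\rho_c$.

Differentiate the first equation in $c$ and take the inner product with $h_{\theta_c}$. Lemma 1, (2.5) and (2.6) give

$$
\Pr(W>0)=c\,\phi_2(\mu_c;R_c)\frac{d\rho_c}{dc},
$$

where $W\sim N(R_c^{-1}\mu_c,R_c^{-1})$. Writing out the density of $W$ yields

$$
\frac{d\rho_c}{dc}
=\frac{1-\rho_c^2}{c}\int_{(0,\infty)^2}\exp\Big(w'\mu_c-\frac12w'R_cw\Big)\,dw. \tag{3.4}
$$

The same formula holds for $\tilde\rho_c$.

Since $\mu_{c,j}=\Phi^{-1}\{p\Phi(\mu_j)/c\}$, we have $\mu_c\le\tilde\mu_c$ and $\mu_c\ne\tilde\mu_c$ for every $c$. The integral in (3.4) is strictly increasing in each mean. Thus $\rho_c-\tilde\rho_c$ has a strictly negative derivative at each zero, and the crossing principle applies.

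(b) Suppose $(p^*,\beta^*)$ gives the same means and $r=p/p^*\ne1$. At every design vector,

$$
X'\beta^*=T(X'\beta),\qquad T(z)=\Phi^{-1}\{r\Phi(z)\},
$$

where $T$ is defined on the interval $\{z:r\Phi(z)<1\}$. Put $\kappa(z)=z\Phi(z)/\phi(z)$ and use dots for derivatives. Then $\dot T>0$, and

$$
\frac{\ddot T(z)}{\dot T(z)}=T(z)\dot T(z)-z
=\frac{\phi(z)}{\Phi(z)}\{\kappa(T(z))-\kappa(z)\}.
$$

Also,

$$
\dot\kappa(z)=\frac1{\phi(z)}\int_{-\infty}^z(z-s)^2\phi(s)\,ds>0.
$$

Since $T(z)-z$ has the sign of $r-1$, so does $\ddot T(z)$. No three points on the graph of $T$ are therefore collinear, which settles the first case.

In the second case, put $z=X'\beta$, $a=u'\beta$ and $b=v'\beta$. Linearity of $X\mapsto X'\beta^*$ gives

$$
0=T(z+a+b)-T(z+a)-T(z+b)+T(z)=\int_0^a\!\!\int_0^b\ddot T(z+s_1+s_2)\,ds_2\,ds_1.
$$

The integral is nonzero, a contradiction. ∎

**Corollary 2.** *In (2.2), suppose a subject-level covariate enters only as a fixed main effect, with nonzero coefficient. Suppose it takes $K\ge1$ values while the other covariates are held fixed. Then $p$ is identified whenever*

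$$
J+K\ge4.
$$

*For every pair with $J+K\le3$, there is such a model in which $p$ is not identified.*

*Proof.* Changing this covariate leaves $R$ fixed and changes every $\mu_j$ affinely in the same direction. Apply Theorem 1 if $J\ge3$, Theorem 2(a) if $J=2$, and Theorem 2(b) with design vector $(1,x)'$ if $J=1$.

For the converse, take response probabilities $\Phi(\gamma_j+\gamma_0x+b)$ with $\sigma_b^2>0$. If $(J,K)=(2,1)$, this model contains every $\theta$ with $\rho_{12}>0$. It thus contains the nearby equivalent parameters constructed in Theorem 1. If $J=1$ and $K\le2$, then for any $p^*<p$ close to $p$, an intercept and slope can fit the at most two values $\Phi^{-1}\{E(Y_1\mid x)/p^*\}$. ∎

### 3.3. Information and a test for zero inflation

Identifiability alone does not exclude a singular information matrix. With three or more responses, singularity never occurs in (2.1).

**Theorem 3.** *For $J\ge3$, the Fisher information $\mathcal I$ of (2.1) is positive definite at every parameter value, and*

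$$
(\mathcal I^{-1})_{pp}\le V(p,\theta):=p(1-p)+p\sum_yQ_\theta(y)\frac{h_\theta(y)^2}{h_\theta(0)^2}. \tag{3.5}
$$

*Equality holds when $J=3$.*

*Proof.* A null direction $(\dot p,\dot\theta)$ satisfies $\dot p(Q_\theta-e_0)+p\dot Q=0$, where $\dot Q$ is the derivative of $Q_\theta$ along $\dot\theta$. Its inner product with $h_\theta$ gives $\dot p\,h_\theta(0)=0$. Hence $\dot p=0$ and $\dot Q=0$. Differentiating (2.3) then gives $\dot\theta=0$.

Now let $\psi(y)=1-p-h_\theta(y)/h_\theta(0)$. By (2.6), $\psi(Y)$ has mean zero and variance $V(p,\theta)$. Its covariance with the score for $p$ is $\langle\psi,Q_\theta-e_0\rangle=1$, and its covariance with each score for $\theta$ is zero. Its projection on the span of the scores therefore has variance $(\mathcal I^{-1})_{pp}$, which proves (3.5).

When $J=3$, the seven linearly independent scores span all mean-zero functions on eight cells. The projection is then $\psi$ itself. ∎

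The same function gives a test of $p=1$ of the $C(\alpha)$ type [Neyman (1959)]. Only the ordinary GLMM needs to be fitted. Put $\xi=(\gamma,\Delta)$ and

$$
g_i(\xi)=(-1)^Jh_{\theta(x_i;\xi)}(Y_i),\qquad
S_N=\frac{\sum_{i=1}^Ng_i(\hat\xi)}{\{\sum_{i=1}^Ng_i(\hat\xi)^2\}^{1/2}},
$$

where $Y_i$ now denotes the response vector of subject $i$. At the true $\xi$, we have $E(g_i\mid x_i)=(1-p)\Pr(W>0\mid x_i)$, so we reject for large $S_N$.

**Corollary 3.** *Suppose $J\ge3$, the subjects are independent and identically distributed under (2.2) with $p=1$, and the design vectors are bounded. If $\hat\xi-\xi=O_p(N^{-1/2})$, then $S_N$ converges in distribution to $N(0,1)$. This holds even when $\Delta$ is singular.*

*Proof.* The matrix $I+D\Delta D'$ remains uniformly positive definite as $\Delta$ ranges over a small neighborhood of its true value among symmetric matrices. Thus $g_i$ and its first two derivatives are uniformly bounded near $\xi$.

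Differentiating $\langle h_\theta,Q_\theta\rangle=0$ and using (2.6) gives $E(\partial g_i/\partial\xi)=0$. A Taylor expansion now yields

$$
\sum_i g_i(\hat\xi)=\sum_i g_i(\xi)+O_p(1).
$$

Also, $N^{-1}\sum_i g_i(\hat\xi)^2$ converges in probability to $Eg_i(\xi)^2$, which is positive because $h_\theta$ has no zero cell. The central limit theorem completes the proof. ∎

## 4. Dating violence example

The analysis of Fulton et al. (2015) used ten items and a random intercept. By Corollary 1, identification of the at-risk proportion does not depend on treating the depression score as continuous, or on its effect being linear or nonzero. The proportion remains identified if it varies with gender and every other covariate. It also remains identified if the victimization and perpetration items have different correlations. The misspecified design in their simulations, in which only three of five items are correlated, belongs to model (2.1).

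Formula (3.5) shows how much information three items provide by themselves. Suppose the true values are $\mu=0$ and $\rho_{jk}=\rho=\sigma_b^2/(1+\sigma_b^2)$, while all seven parameters are estimated. The components of $W$ have correlation $-\rho/(1+\rho)$. The classical trivariate orthant formula gives

$$
a:=Q_\theta(0)=\frac18+\frac{3\arcsin\rho}{4\pi},\qquad
w:=\Pr(W>0)=\frac18-\frac3{4\pi}\arcsin\frac{\rho}{1+\rho}.
$$

By symmetry among the six mixed response patterns,

$$
V=p(1-p)+p\left\{2a+(1-2a)\Big(\frac{1-2w}{6w}\Big)^2\right\}.
$$

Take $p=0.7$ and $N=2000$, as in their simulations. The asymptotic standard error $(V/N)^{1/2}$ is then about $0.021$, $0.029$ and $0.078$ for $\sigma_b=0$, $0.5$ and $1.5$, respectively. Strong correlation reduces precision, although it never destroys identifiability.

## 5. Discussion

With three or more responses, subject-level zero inflation adds no identifiability requirement to a probit model. The form (3.1) of the result also applies to capture–recapture studies. Three lists with arbitrary nonsingular Gaussian copula dependence determine the proportion of the population missed by all lists.

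Latent normality remains a substantive assumption. For $J=3$ and $p<1$, Theorem 3 and the inverse function theorem show that the model fills an open set of probability tables. Small departures from normality are then absorbed by the parameters and cannot be detected. Some distributional restriction is unavoidable, as the negative results of Link (2003) and Cui and Xu (2026) illustrate.

Our proof uses normality through the independence of $U_S$ and $W_{S^c}$. It does not establish the corresponding result for logit mixed models or multivariate $t$ latent variables.
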